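# Bridge Restricted Existential Rules: First-order Rewritability beyond Loop Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asuncion et al. introduced loop restricted (LR) tuple-generating dependencies (TGDs) as a language with bounded derivation depth. We extend their theorem to a larger language of single-head TGDs, which we call *bridge restricted* (BR). Conjunctive query answering under BR TGDs is first-order rewritable, and membership in the language is PSPACE-complete. BR properly contains LR, provided comparability of rule instances is read as an equivalence relation. It also properly contains the single-head multi-linear, sticky-join, aGRD, domain restricted and simple weakly recursive classes. For rule sets whose loops do not join nulls, including all sets of full TGDs, the condition is exact: such a set is BR if and only if every set obtained from it by splitting predicates is first-order rewritable. Finally, we show that query answering is undecidable for the earlier generalisation GLR, as defined in the arXiv version of that work.

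## 1 Introduction

Ontology-based data access answers queries over a database together with rules that describe its domain. When the rules are tuple-generating dependencies (TGDs), or existential rules, the basic problem is to decide whether a database $D$ and a rule set $\Sigma$ entail a Boolean conjunctive query $q$. This is undecidable in general (Beeri and Vardi 1981). The first-order rewritable sets are especially useful, because their rules can be compiled into the query.

Several syntactic conditions guarantee rewritability. They define the linear and multi-linear classes (Calì, Gottlob, and Lukasiewicz 2012), the sticky and sticky-join classes (Calì, Gottlob, and Pieris 2012), the aGRD and domain restricted classes (Baget et al. 2011), and the weakly recursive class (Civili and Rosati 2012). Matos Alfonso and Stamou (2023) added the connected linear and connected domain restricted classes. Ostropolski-Nalewaja et al. (2022) argue that much room remains for richer decidable classes.

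Asuncion et al. (2018) proposed to examine loops. In their loop restricted (LR) sets, *every step* of a loop separates the head from the recursive atom, apart from variables that persist around the loop. Their main theorem states that LR sets have bounded derivation depth. They also proposed a generalisation, GLR, to unify the known classes, but we shall see that GLR is not rewritable. The following example shows that separation at every step is more than one needs.

**Example 1.** Consider these rules about supervision.

$$\begin{aligned}
\sigma_1:\ &\mathsf{postdoc}(Y)\to\exists Z\,\mathsf{maySup}(Y,Z),\\
\sigma_2:\ &\mathsf{maySup}(Y,Z),\ \mathsf{teaches}(Y,C),\ \mathsf{prof}(X)\to\mathsf{maySup}(X,Y).
\end{aligned}$$

In $\sigma_2$, the variable $Y$ is joined, passed to the recursive atom, and lost one step later. This puts the set outside LR and all the classes of the second paragraph. Nevertheless it is rewritable, because the atoms left behind by successive steps never connect the two ends of a derivation. If we add $\mathsf{examines}(X,C)$ to the body of $\sigma_2$, they do connect the two ends. The rules then express reachability and are no longer rewritable. □

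We call such a connection a *bridge*. Our contributions, all for single-head TGDs, are the following.

1. We define bridge restricted (BR) TGDs and prove that they have bounded derivation depth. Membership is PSPACE-complete (Sections 3 and 4).
2. If the loops of $\Sigma$ do not join nulls, then $\Sigma$ is BR exactly when all sets obtained by splitting its predicates are rewritable (Section 5).
3. BR properly contains LR and the classes of the second paragraph, with weak recursion taken for simple TGDs. For LR we omit one non-transitive clause from the definition of comparability (Section 6).
4. Query answering is undecidable for GLR as defined in the arXiv version of Asuncion et al. (2018), which is the version we refer to throughout (Section 6).

Connectivity criteria for the boundedness of linear Datalog recursion go back to Ioannidis (1986), Naughton (1986), and Naughton and Sagiv (1987). Bridges adapt their idea to arbitrary sets of nonlinear existential rules. LR itself builds on the loop-separable programs of Chen et al. (2011). From Baget et al. (2011) we take rewriting by pieces, decomposition along rule dependencies, and the separate treatment of disconnected bodies.

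## 2 Preliminaries

**Rules and queries.** A TGD, or rule, has the form $\beta_1,\dots,\beta_m\to\exists\mathbf Z\,\alpha$, where $m\ge1$ and the head $\alpha$ is a single atom. Atoms may contain constants and repeated variables. The *frontier* consists of the variables common to body and head. A rule is *full* if $\mathbf Z$ is empty. Rule sets are finite. For a given $\Sigma$, we let $w\ge1$ bound the arities and $k\ge1$ bound the number of variables in a rule.

A database is a finite set of atoms over constants, and may use any predicate. A Boolean conjunctive query (BCQ) is an existentially closed conjunction of atoms, possibly with constants.

**The chase.** We use the Skolem chase. An application of $\sigma$ with frontier values $\mathbf t$ *invents* the null $f_{\sigma,Z}(\mathbf t)$ for each existential variable $Z$. The *level* of an atom is the first round of parallel applications in which it appears. We have $D\cup\Sigma\models q$ iff $q$ maps homomorphically into the chase.

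A set $\Sigma$ has the *bounded derivation-depth property* (BDDP) if for each BCQ $q$ there is a number $d$ such that, for every $D$ with $D\cup\Sigma\models q$, the query maps into the atoms of level at most $d$. It is *first-order rewritable* if for each $q$ some first-order sentence holds in exactly the databases $D$ with $D\cup\Sigma\models q$. These two properties are equivalent (Gottlob et al. 2014, using Rossman 2008).

The *bounded derivation tree depth property* (BDTDP) of Asuncion et al. asks for one depth bound on derivation trees that serves all queries $\exists\mathbf Z\,p(\mathbf Z)$. It follows from BDDP, since there are finitely many such queries.

**Tree-depth.** The graph of a BCQ has its variables as vertices, and two variables are adjacent if they share an atom. The empty graph has tree-depth $0$. A disconnected graph has the maximum tree-depth of its connected components. The tree-depth of a connected graph is one plus the least tree-depth obtainable by deleting a vertex. We use three standard facts (Nešetřil and Ossona de Mendez 2006; Rossman 2008).

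- **(T1)** If all simple paths have at most $\ell$ vertices, the tree-depth is at most $\ell$.
- **(T2)** Deleting $n$ vertices lowers the tree-depth by at most $n$.
- **(T3)** Over finitely many predicates and constants, there are only finitely many inequivalent BCQs of tree-depth at most $d$.

## 3 Derivation Paths and Their Unfoldings

### 3.1 The specialisation graph

A body atom of a rule is *detached* if its connected component in the body, under sharing of variables, contains no frontier variable.

A rule $\sigma$ *depends on* $\sigma'$ if some application of $\sigma'$ to an instance $I$, using fresh nulls, produces an atom $a$ such that some match of the body of $\sigma$ in $I\cup\{a\}$ uses $a$.

A *specialisation* of $\sigma\in\Sigma$ is obtained by identifying some of its universal variables with each other or with constants of $\Sigma$. Specialisations are taken up to renaming and remember their underlying rule. Their body atoms count as detached when they are detached in that rule.

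**Definition 1 (Specialisation graph).** The vertices are the specialisations. There is an edge $(\rho,\beta,\rho')$ from $\rho$ to $\rho'$ when

1. $\beta$ is a body atom of $\rho$ that is not detached;
2. $\beta$ equals the head of $\rho'$ up to a bijective renaming of variables; and
3. the rules underlying $\rho$ and $\rho'$ lie on a common nonempty closed walk of the dependency relation.

The edge *passes* each variable of $\beta$ to the corresponding variable of $\rho'$. It *drops* the frontier variables of $\rho$ that are absent from $\beta$. A *component* is a strongly connected component together with its internal edges.

**Definition 2 (Derivation path and unfolding).** A *derivation path* is a nonempty walk
$$(\rho_1,\beta_1,\rho_2),\dots,(\rho_n,\beta_n,\rho_{n+1})$$
inside a component. It is a *loop* if $\rho_{n+1}=\rho_1$.

To form its *unfolding*, take variable-disjoint copies of the underlying rules $\sigma_1,\dots,\sigma_n$. Apply a most general unifier that equates the selected body atom of $\sigma_i$ with the head of $\sigma_{i+1}$, for all $i<n$. The *top* is the head of $\sigma_1$, and the *bottom* is the selected atom of $\sigma_n$. The body atoms that are not selected are the *side atoms*. Images of existential variables are *invented variables*.

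Gluing the $\rho_i$ along the edges gives a unifier, so the unfolding exists. That unifier also shows that distinct existential variables remain distinct variables, and that none of them occurs in the body of its own rule or in a later rule.

A component *joins nulls* if, in the unfolding of one of its derivation paths, a side atom contains an invented variable.

### 3.2 Bridges and profiles

**Definition 3 (Bridge).** Two variables of an unfolding are *linked* if they share a side atom. This defines the *link graph*. The *persistent* terms are the constants of $\Sigma$ and the variables that occur in both top and bottom. A *bridge* is a path in the link graph from a variable of the top to a variable of the bottom that avoids all persistent terms.

**Example 2.** A derivation path that uses $\sigma_2$ of Example 1 for $n$ steps has top $\mathsf{maySup}(X_0,X_1)$ and bottom $\mathsf{maySup}(X_n,X_{n+1})$. Its side atoms are $\mathsf{prof}(X_{i-1})$ and $\mathsf{teaches}(X_i,C_i)$ for $1\le i\le n$. It has no bridge. □

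Call the variables of the top and the bottom *boundary variables*. The *profile* of a derivation path records

- its first and last vertex;
- the equalities among the positions of the top, the positions of the bottom, and the constants of $\Sigma$; and
- the pairs of boundary variables connected by a link path that has no boundary variable in its interior.

Concatenating two derivation paths identifies only terms of the atom at which they are glued. Moreover, a link path decomposes at its boundary variables. Hence the profile of a concatenation is determined by the profiles of its factors, and a profile determines whether there is a bridge. With a zero for undefined products, the profiles form a finite semigroup.

A loop $L$ is *idempotent* if $L$ and $L^2$ have the same profile. Every loop has an idempotent power.

In the unfolding of a product $L_1\cdots L_n$, the *cuts* are the top, the bottom, and the $n-1$ *inner* atoms at which the factors are glued.

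**Lemma 1.** *Let the loops $L_1,\dots,L_n$ have the same idempotent profile $e$. In the unfolding of their product the following hold.*

*(a) A non-persistent variable occurs in at most one cut, and hence in at most two consecutive factors.*

*(b) Whether a position of an inner cut holds a persistent term depends only on $e$ and the position. A position that is non-persistent in inner cuts is also non-persistent in the top and the bottom.*

*Proof.* Each persistent term of the product arises from a persistent term of $L_i$, and distinct terms arise from distinct terms. The product also has profile $e$, so it has as many persistent terms as $L_i$. Therefore every persistent term of $L_i$ stays persistent in the product. A variable that occurs in two cuts arises from a persistent term of a factor between them. This proves (a).

For (b), the parts above and below an inner cut both have profile $e$, and this determines which of its positions are persistent. If a position is persistent in the top, then in an inner cut it holds a persistent term of the factor below. That term stays persistent in the product. The bottom is symmetric. □

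**Lemma 2.** *If no idempotent loop of a component has a bridge, then the simple paths in the link graphs of all its derivation paths have a common length bound.*

*Proof.* We use the factorisation forest theorem (Simon 1990). Given a morphism from words to a finite semigroup, every word has a factorisation tree whose height is bounded in terms of the semigroup. Its leaves are letters. Each inner node has either two children, or children that all have the same idempotent value.

Apply this to profiles and argue by induction on the height. A single edge has at most $k$ variables. Note also that if deleting $w$ vertices leaves only simple paths with at most $m$ vertices, then the original simple paths have fewer than $(w+1)(m+1)$ vertices.

At a binary node, delete the at most $w$ variables of the glued atom. What remains is a disjoint union of subgraphs of the two factors' link graphs.

At an idempotent node, delete the at most $w$ persistent variables. Suppose that a connected set of the remaining variables meets two cuts. Then it contains a link path between two different cuts whose interior meets no cut. By Lemma 1(a), this path runs through a single factor, from a variable that is only in its top to a variable that is only in its bottom. It is a bridge of that factor, contrary to the assumption. So each connected set meets at most one cut. After deleting the at most $w$ variables of that cut, we are again left with subgraphs of the factors' link graphs. □

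## 4 Bridge Restricted (BR) TGDs

### 4.1 Bridge-free and anchored components

Joins on nulls can identify terms in different branches of a derivation, and a single derivation path does not reveal this. Components with such joins therefore need a second condition.

The *loose* variables of a component are defined inductively. A frontier variable of $\rho$ is loose if some edge of the component that leaves $\rho$ drops it, or passes it to a loose variable. All other head variables, including the existential ones, are *firm*. Thus every edge of the component passes each firm frontier variable to a firm variable. A specialisation is *heavy* if it has a loose variable.

**Definition 4 (BR TGDs).** A component is

- *bridge-free* if it does not join nulls and each of its loops has infinitely many powers without a bridge;
- *anchored* if each of its edges $(\rho,\beta,\rho')$ with $\rho'$ heavy passes every frontier variable of $\rho$ to a firm variable.

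A set $\Sigma$ is *bridge restricted* if each of its components is bridge-free or anchored.

The condition on powers holds exactly when no idempotent loop has a bridge. A component in which no edge drops a variable is anchored.

**Example 3.** The set of Example 1 is BR by Example 2. The rules $r(X,Y),t(X,Y)\to\exists Z\,r(Y,Z)$ and $r(X,Y)\to t(X,Y)$ join nulls. They drop nothing, so they also form a BR set. □

### 4.2 Main results

**Theorem 1.** *Every BR set of TGDs has BDDP, and hence BDTDP.*

We cut the chase into boundedly many layers. We then show that rewriting a query through one layer yields a query of bounded tree-depth.

**Layers.** Fix a database $D$. For each rule whose detached atoms have a match in the chase, choose one such match whose maximum level is least. Call the atoms of these matches *fixed*.

For each chase atom $a\notin D$, choose an application that produces $a$ from atoms of smaller level and uses the chosen match for the detached atoms. This is possible because the detached atoms share no variable with the rest of the rule. The atoms used are the *children* of $a$. The equalities among the matched terms and the constants of $\Sigma$ determine a specialisation $\rho_a$.

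A null $n$ determines the atom $b(n)$ produced when it is invented. Any other atom containing $n$ has a child containing $n$, and so has $b(n)$ as a descendant.

A *layer* over a component $K$ is a pair $(I,J)$ of disjoint subsets of the chase such that

- $D\subseteq I$, and both $I$ and $I\cup J$ are closed under children;
- $\rho_a\in K$ for every $a\in J$; and
- if a body atom $\beta$ of $\rho_a$, with $a\in J$, is matched to $c\in J$, then $(\rho_a,\beta,\rho_c)$ is an edge of $K$.

A null $n$ is *new* if $b(n)\in J$. New nulls do not occur in $I$.

**Lemma 3.** *The chase is obtained from $D$ by adding successive layers, whose number is bounded in terms of $\Sigma$. In each of them, every $a\in J$ can be assigned a set $C(a)$ of at most $w$ terms such that*

*(a) $C(a)=C(c)$ whenever $c\in J$ is a child of $a$; and*

*(b) the value of each firm frontier variable of $\rho_a$ is a new null or belongs to $C(a)$.*

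*Proof.* We first show that if $c\notin D$ is a proper descendant of $a$, then a nonempty dependency walk leads from the rule of $a$ to the rule of $c$. Among the children of $a$ that equal $c$ or have $c$ as a descendant, choose $c^*$ of maximum level. No other child of $a$ contains a null invented for $c^*$, since such a child would have $c^*$ as a proper descendant. The other children of $a$ and the children of $c^*$ therefore form an instance witnessing that the rule of $a$ depends on the rule of $c^*$. If $c^*\ne c$, continue by induction on the level.

Now give each atom $a\notin D$ a triple consisting of

1. the number of fixed atoms among its proper descendants;
2. the strongly connected component of its rule in the dependency relation; and
3. the component of $\rho_a$.

Order each kind of component linearly so that edges never lead upwards, and order the triples lexicographically. Passing to a child never increases the triple, and passing to a fixed child decreases it. If the triple is unchanged, the passage is an edge of a component. So the classes of atoms with equal triples form boundedly many layers.

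Consider one such layer. Let $F(a)$ be the set of values of the firm frontier variables of $\rho_a$. By induction on the level, define
$$C(a)=\{t\in F(a): t\text{ is not a new null}\}\ \cup\bigcup_{n\in F(a)\text{ new}}C(b(n)).$$
If $c\in J$ is a child of $a$, each member of $F(a)$ belongs to $F(c)$ or is invented for $c$. Hence $C(a)\subseteq C(c)$.

If $n\in F(a)$ is new, then $b(n)$ is reached from $a$ inside $J$, and so $C(a)=C(b(n))$. If $F(a)$ has no new null, then $C(a)=F(a)$. By induction, $|C(a)|\le w$.

Finally, split $J$ into $w+1$ layers according to $|C(a)|$, adding the atoms with larger sets first. These layers satisfy (a) and (b). □

**Rewriting through a layer.** Let $(I,J)$ be a layer over $K$ given by Lemma 3, and let $h$ map a BCQ $q$ into $I\cup J$. We maintain a multiset of atoms, called *goals*. A *root* step, with empty frontier, creates the atoms of $q$ as goals. While some goal is mapped into $J$, we perform the following step.

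1. Choose such a goal whose image $a$ has maximum level. Let $N$ be the set of nulls invented for $a$.
2. Form the *piece*: the least set of goals that contains the chosen goal and is closed under sharing a variable mapped into $N$.
3. Take a fresh copy of the rule of $a$ if $K$ is bridge-free, and a fresh copy of $\rho_a$ otherwise. Extend $h$ according to the application chosen for $a$.
4. Unify the head with all goals of the piece by a most general unifier. Replace the piece by the body atoms.

An atom other than $a$ that contains a null of $N$ has a larger level and lies outside $I$. So the whole piece is mapped to $a$, and $h$ is a unifier.

We regard unified variables as one variable. A variable is *born* at the step that unifies it with an existential variable. The variables born at a step occur only in its piece. The map $h$ keeps them apart from each other, from constants, and from the universal variables of the rule. Hence the new goals, together with $\Sigma$, entail the old ones. A born variable occurs in no later goal.

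The multiset of levels decreases, so the process stops. The final goals form a BCQ $q'$ that maps into $I$ and satisfies $q'\cup\Sigma\models q$.

A step $u$ is a *parent* of a step $v$ if $u$ created a goal in the piece of $v$. Descendants of steps are defined accordingly.

**Lemma 4.** *If $K$ is bridge-free, the tree-depth of $q'$ is bounded in terms of $q$ and $\Sigma$.*

*Proof.* We first show that few pieces contain more than one goal. Consider a sequence of non-root steps, each a parent of the next, followed by a goal $\gamma$ that the last step creates and that is mapped into $J$. It determines a derivation path whose bottom corresponds to $\gamma$. Call two positions of $\gamma$ *tied* if they hold the same term in the unfolding of some such path. Call a variable *private* if it is mapped to a new null and has not been unified with a variable of $q$.

*Claim.* A private variable occurs in at most one goal, and its positions there are connected by ties.

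We use induction over the steps. Variables outside the piece are unaffected. Let $x$ be a private variable in the goals created by a step $v$. It arises from universal variables $X_1,\dots,X_r$ of the rule, and possibly from older private variables, each of which is confined to one goal of the piece. So $x$ occurs only in goals created by $v$.

By induction, the $X_j$ are connected by pairs $X,X'$ whose head positions are tied in some goal of the piece. For such a pair, and trivially for $X=X'$, some sequence of steps ending in $v$ identifies $X$ with $X'$ in its unfolding.

Suppose that $X$ occurs in a body atom $\beta$ and $X'$ in a different body atom $\beta'$. Continue the sequence through $\beta$ and along children containing $h(x)$, down to $b(h(x))$. Then append any edge of $K$. In the resulting unfolding, the side atom $\beta'$ contains an invented variable. This is impossible because $K$ does not join nulls. So all occurrences of all $X_j$ lie in one body atom, where their positions are connected by ties. This proves the claim.

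By the claim, a piece has several goals only when a variable of $q$ is born. Call a non-root step *special* if its piece has several goals or contains a goal created by the root. The number of special steps is at most the number of variables and atoms of $q$. Every other non-root step has a unique parent, which is not the root. The non-root steps therefore form trees rooted at the special steps.

Delete from $q'$ the variables of $q$ and the variables in the heads of special steps. There are boundedly many of these. Each remaining variable occupies a connected part of one tree, and arises only from unifications along the edges of that tree.

Let $P$ be a simple path on $M$ remaining variables. It lies in one tree. We walk down from the root of this tree, keeping a subpath of $P$ whose variables occur only in the current subtree. Deleting the at most $k$ variables of the current step splits the subpath into at most $k+1$ segments, each confined to the subtree of one child. We follow a longest segment, and stop when none remains. The number of vertices plus one shrinks by a factor of at most $k+1$, and it shrinks only when we meet a further variable of $P$. So the resulting branch meets at least $\log_{k+1}(M+1)$ variables of $P$.

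Delete the variables of the last step of the branch. Some subpath $P'$ of $P$ still has at least
$$\frac{\log_{k+1}(M+1)-k}{k+1}$$
variables on the branch.

Each of these variables corresponds to a set of variables in the unfolding of the branch, and the sets are disjoint. Each set is connected in the link graph, because the additional identifications are made in subtrees below side atoms. Sets that are consecutive along $P'$ are adjacent, because the part of $P'$ between them lies in one side atom or in the subtree below it. So the link graph has a simple path through all these sets.

Lemma 2 now bounds $M$. The lemma follows from (T1) and (T2). □

For anchored components we need the following observation.

**Lemma 5.** *Suppose that at some moment the goals are divided into two families that share only variables from a set $Y$. Let new goals inherit the family of the piece they replace. As long as no variable of $Y$ is born, each piece lies within one family, and the families share only variables of $Y$.*

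*Proof.* A piece is connected through variables born at its step. These are not in $Y$, so the piece lies in one family. A variable of the other family takes part in the unification only if it occurs in the piece, and then it belongs to $Y$. □

In particular, Lemma 5 applies just after a step $u$, with $Y$ the frontier of $u$ and one family consisting of the goals created by $u$.

**Lemma 6.** *If $K$ is anchored and not bridge-free, then identifying some variables of $q'$ gives a BCQ that still maps into $I$ and whose tree-depth is bounded in terms of $q$ and $\Sigma$.*

*Proof.* Here the steps use specialisations, so we may speak of firm variables of a step and of heavy steps. Let $S$ be the union of the sets $C(a)$ over the images $a\in J$ of atoms of $q$. Its size is bounded. Identify the variables of $q'$ that have the same image in $S$, and call the variables of $q'$ mapped outside $S$ *ordinary*. By (T2), it suffices to bound the tree-depth of the graph on the ordinary variables. By Lemma 3, an ordinary variable in the head of a step is loose there.

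Define a graph $H$ on the steps. Join $u$ and $v$ when $u$ is a parent of $v$ and the head of $v$ contains an ordinary variable. Then $v$ is heavy, so all frontier variables of $u$ are firm in $v$, and none of them is ordinary. Thus no step is the parent end of one edge and the child end of another.

The steps containing a given ordinary variable are connected in $H$. Every goal is created by one step, and every step has boundedly many variables. Deleting the variables of a step therefore simulates deleting that step from $H$. So the tree-depth of the graph on the ordinary variables is at most a bounded multiple of that of $H$. By (T1), it remains to bound the simple paths of $H$.

*Owners and guests.* Consider an edge with parent end $u$ and child end $v$. All frontier variables of $u$ occur in a goal consumed by $v$, so none is born before $v$. Call $u$ a *guest* of $v$ if one of them is born at $v$, and an *owner* of $v$ otherwise.

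A step is a guest of at most one step, namely the first at which one of its frontier variables is born. If $u$ owns $v$, then by Lemma 5 every other parent of $v$ is a descendant of $u$. So a step has at most one owner.

Orient the edges from $u$ to $v$ for guests, and from $v$ to $u$ for owners. All out-degrees are at most one, so a simple path consists of at most two directed paths. It suffices to bound $m$ in a simple directed path
$$u_m\to v_m\to u_{m-1}\to v_{m-1}\to\dots\to u_1\to v_1,$$
where $u_i$ is a guest of $v_i$ and $u_{i-1}$ owns $v_i$. Each $u_i$ with $i\ge2$ is a proper descendant of $u_{i-1}$. Also $v_i$ precedes $v_{i-1}$, since no frontier variable of $u_{i-1}$ is born at or before $v_i$. The steps therefore occur in the order $u_1,\dots,u_m,v_m,\dots,v_1$.

*Claim.* For $i\ge2$, some firm frontier variable of $u_i$ is born at $v_i$ or at $v_{i-1}$.

Suppose that none is born at $v_i$. Since $u_i$ is a guest of $v_i$, it then has a loose variable and is heavy. By Lemma 5 applied to $u_{i-1}$, every parent $p$ of $u_i$ is $u_{i-1}$ or a descendant of $u_{i-1}$. Since $K$ is anchored, the frontier variables of each such $p$ are firm in $u_i$. In particular, none of them is born before $u_i$.

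Let $\mathcal F$ be the family of goals created by these parents or by their descendants. Apply Lemma 5 to each $p$. Just before $u_i$, the family $\mathcal F$ shares with the other goals only frontier variables of these parents. Just after $u_i$, it therefore shares only firm frontier variables of $u_i$. None of these is born at or before $v_i$.

By Lemma 5 again, the whole piece of $v_i$ lies in $\mathcal F$. This piece contains a goal created by $u_{i-1}$. Hence $u_{i-1}$ is one of the parents $p$ or a descendant of one. The latter would create a cycle of steps, so $u_{i-1}$ is a parent of $u_i$. Its frontier variable that is born at $v_{i-1}$ is then a firm frontier variable of $u_i$. This proves the claim.

A firm frontier variable remains a firm frontier variable in all descendant steps that precede its birth. So $u_m$ has at least $(m-1)/2$ distinct frontier variables, and $m\le2w+1$. □

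*Proof of Theorem 1.* Fix $q$. Lemmas 4 and 6, together with (T3), give a finite set $R(q)$ of BCQs that does not depend on $D$ and has two properties. Each member entails $q$ under $\Sigma$. Whenever $q$ maps into $I\cup J$ for a layer of Lemma 3, some member maps into $I$.

Iterate $R$ as many times as there can be layers, and let $Q$ consist of $q$ and all the queries obtained. Then $Q$ is finite, and $D\cup\Sigma\models q$ iff some member of $Q$ maps into $D$.

Each member of $Q$, viewed as a database, yields $q$ at some finite level. A homomorphism into $D$ extends to the chases without increasing levels. The largest of these finitely many levels is the required bound. □

**Corollary 1.** *BR sets are first-order rewritable. BCQ answering under them is decidable, and its data complexity is in $\mathrm{AC}^0$.*

Decidability holds because breadth-first rewriting terminates whenever a finite union of BCQs is a rewriting (König et al. 2015).

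**Theorem 2.** *Deciding whether a set of TGDs is BR is PSPACE-complete. Hardness holds for full TGDs with constants.*

*Proof.* Specialisations and profiles have polynomial size. Dependency is in NP, since a witnessing instance needs only the images of two rule bodies. Hence edges, membership in a common component, looseness, and being anchored are all decidable in polynomial space by reachability tests.

To find an idempotent loop with a bridge, guess it edge by edge and store only its profile. To find a join on nulls, store in addition which variables of the bottom occur in side atoms. Accept when one of these is unified with an existential variable. Savitch's theorem gives the upper bound.

For hardness, take a deterministic Turing machine that works within $n$ cells and has a unique accepting configuration. Use a predicate $c$ whose first $n$ arguments encode a configuration by constants. For each transition and head position, write a rule $c(\mathbf u,X)\to c(\mathbf u',X)$, with distinct variables for the unaffected cells. Add the rule
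$$\tau:\quad c(\mathbf{accept},X),\ e(X,Y)\to c(\mathbf{initial},Y).$$

If the machine accepts, the rules express reachability along $e$. They then lack BDDP and are not BR, by Theorem 1.

If the machine does not accept, no loop passes through a specialisation of $\tau$, because such a loop would trace an accepting computation backwards. Every edge of a component then leaves a rule with one body atom, and drops nothing. So the set is BR. □

## 5 Optimality of Bridge Restriction

Rewritability is undecidable even for full TGDs, where it amounts to uniform boundedness (Gaifman et al. 1993). A rule set may, however, be rewritable only because different atoms happen to use the same predicate. We show that, when nulls are not joined, this is the only source of rewritability that BR misses.

**Definition 5 (Refinement).** A set $\Sigma'$ is a *refinement* of $\Sigma$ if some arity-preserving map on predicates sends each rule of $\Sigma'$ to a rule of $\Sigma$, bijectively on body atoms.

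**Theorem 3.** *Suppose that no component of $\Sigma$ joins nulls. Then $\Sigma$ is BR if and only if every refinement of $\Sigma$ is first-order rewritable.*

*Proof.* ("$\Rightarrow$") The map on predicates preserves specialisations, dependencies and edges. It therefore sends each component of a refinement into a component of $\Sigma$. Unfoldings change only in their predicates, so bridge-freeness is inherited. Loose variables are sent to loose variables, so being anchored is inherited as well. The refinement is thus BR, and Corollary 1 applies.

("$\Leftarrow$") Suppose that $\Sigma$ is not BR. Then some component has an idempotent loop $L$ with a bridge. Let $L$ have $r$ edges. For the $i$-th edge, copy the underlying rule. Give its head a fresh predicate $p_i$, give its selected atom the predicate $p_{i+1}$, where $p_{r+1}=p_1$, and give each side atom a fresh predicate of its own. These $r$ rules form a refinement $\Sigma_L$.

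Let $U_n$ be the unfolding of $L^n$ with the new predicates. It has a bridge, because $L^n$ has the profile of $L$. Freeze its non-invented variables into new constants. Let $D_n$ consist of the side atoms and the bottom, none of which contains an invented variable. Let $q_n$ be the top, with its invented variables existentially quantified. Then $D_n\cup\Sigma_L\models q_n$.

Up to renaming the new constants, there are finitely many queries $q_n$. If $\Sigma_L$ had BDDP, each $q_n$ would therefore be derived from $D_n$ in $m$ rounds of $L$, with $m$ bounded independently of $n$. We have $m\ge1$, because the first variable of a bridge of $U_n$ is frozen in $q_n$ and absent from the bottom.

The derivation gives a map $g$ on the terms of $U_m$. It sends each side atom to a copy of the same side atom in some factor of $U_n$. It sends the bottom to the bottom, and it agrees with $q_n$ on the frozen positions of the top.

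Take a bridge of $U_m$. For each variable $x$ on it, $g(x)$ is non-persistent in $U_n$, as the following three cases show.

- If $x$ occurs in no cut, then neither does $g(x)$.
- If $x$ occurs in the top or the bottom, then $g(x)$ occupies the same position in $U_n$. The two unfoldings have the same profile, so $g(x)$ is non-persistent.
- If $x$ occurs in an inner cut, consider a side atom that contains it. Its image shows that $g(x)$ occupies, in some cut of $U_n$, a position that $x$ occupies in its own cut. Lemma 1(b) applies.

So the image of the bridge is a walk in the link graph of $U_n$ from top to bottom, on non-persistent variables. By Lemma 1(a), its length grows with $n$. But it has at most $krm$ vertices, a contradiction. □

Full TGDs invent no nulls, so Theorems 2 and 3 give the following.

**Corollary 2.** *The full BR sets form the largest first-order rewritable class of full TGDs that is closed under refinement. Deciding whether all refinements of a set of full TGDs are first-order rewritable is PSPACE-complete.*

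## 6 Relationship to Other First-order Rewritable Classes

We first recall LR. Asuncion et al. consider sequences of rule instances with heads $\alpha_1,\dots,\alpha_n$, in which $\alpha_{i+1}$ is a body atom of the $i$-th instance. Universal variables may be replaced by arbitrary terms. Existential variables are replaced by nulls that do not occur in later instances.

Two instances of a rule are *comparable* if they have the same equalities and constants, and have variables and nulls in the same places. The printed definition has a further clause, which requires shared terms to occupy the same positions. That clause is not transitive, as the tuples $(X,Y)$, $(Z,W)$ and $(Y,X)$ show, whereas their paper uses comparability as an equivalence relation. We omit the clause, and we do not claim containment for the variant that keeps it.

A *loop pattern* is a sequence whose first and last instances are comparable and whose inner instances are pairwise incomparable. A set is LR if, in each loop pattern and for each $i<n$, the $i$-th body splits into disjoint parts $B_h$ and $B_b$ with $\alpha_{i+1}\in B_b$ and
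$$\mathsf{var}(\{\alpha_i\}\cup B_h)\cap\mathsf{var}(B_b)=\bigcap_{j=1}^n\mathsf{var}(\alpha_j).$$
In particular, a variable that occurs in two consecutive heads of a loop pattern occurs in all its heads.

**Proposition 1.** *Every component of an LR set is anchored.*

*Proof.* Suppose that an edge $(\rho,\beta,\rho')$ violates the definition. We may assume that it passes a frontier variable to a loose variable. Indeed, if it does not, then it drops a frontier variable $X$ and passes a non-frontier variable $Y$ to a loose variable. Substituting $X$ for $Y$ in $\rho$ changes neither the head nor the shape of $\beta$. This gives an edge of the required kind in the same component.

Following the inductive definition of looseness, we obtain consecutive edges $e$ and $e'$ such that $e$ passes a frontier variable to a variable $X^*$ of their common vertex $\rho^*$, and $e'$ drops $X^*$.

Take a loop at $\rho^*$ that begins with $e'$ and ends with $e$, and glue its specialisations along a high power. Traced upwards, the final copy of $X^*$ does not reach the first rule. Otherwise, by periodicity, more than $w$ copies of $X^*$ would occur in one head, and these copies are distinct because they are dropped at different steps. Keep the first and the final copy of $X^*$ as variables, and turn all other variables into nulls.

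This is a closed walk on specialisations whose variables are marked as "variable" or "null", with edges respecting the marks. It begins with $e'$ and ends with $e$, at $\rho^*$ with only $X^*$ marked "variable". Choose a shortest walk with these properties. Its inner vertices are pairwise distinct, so gluing it with fresh terms gives a loop pattern. In that pattern the last two heads share a variable, while the second head contains no variable. So the set is not LR. □

**Theorem 4.** *For single-head TGDs, BR properly contains the union of the following classes: LR as defined above, acyclic, aGRD, linear, multi-linear, connected linear, domain restricted, connected domain restricted, sticky, sticky-join, and simple weakly recursive.*

*Proof.* Proposition 1 covers LR. We treat the other classes in groups.

*Acyclic and aGRD.* The dependency relation has no cycle, so the specialisation graph has no edge.

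*Linear, multi-linear and connected linear.* Every body atom that is not detached contains the whole frontier, so no edge drops a variable.

*Domain restricted and connected domain restricted.* Body atoms that are not detached contain only frontier variables. The number of head variables never increases along an edge, and a drop decreases it. So no edge of a component drops a variable.

For the remaining classes we use the following property of a component.

> $(*)$ In every unfolding, a variable that occurs in two body atoms of one rule copy occurs in the top.

This property implies that the component is bridge-free. First, an invented variable in a side atom also occurs in the selected atom of the same rule copy. If there were such a variable, we could extend its path to a loop $L$. Then $(*)$ would put $w+1$ distinct invented variables in the top of $L^{w+1}$, which is impossible.

Second, let $x_0,x_1,\dots$ be a shortest bridge. Then $x_1$ is not in the top. Besides the side atom linking it to $x_0$, it occurs in another side atom or in the bottom. At the earlier of the two steps concerned it occurs in two body atoms, contrary to $(*)$.

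*Sticky and sticky-join.* Sticky sets are sticky-join. The sticky-join test (Calì, Gottlob, and Pieris 2012) expands a rule set by repeatedly unifying rule heads with body atoms. It marks the variables that can be lost on the way up a derivation, and forbids a marked variable to occur in two body atoms.

A rule copy in an unfolding, specialised by the equations above it, belongs to the expanded set. So a variable in two of its body atoms reaches the top. The equations below it identify only terms of its selected atom, which preserves this conclusion. Hence $(*)$ holds.

*Simple weakly recursive.* Here atoms have no constants or repeated variables. The position graph of Civili and Rosati (2012) has edges from head predicates to body predicates. It also traces each non-frontier body variable downwards through argument positions, with edges from these positions back to the body predicates. An *m-edge* enters an atom that misses a frontier variable. An *s-edge* uses a rule in which the traced variable, or a non-frontier variable, occurs in two body atoms. Weak recursion forbids closed walks with both kinds of edge.

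A component without a drop is anchored. In a component with a drop, that drop gives an m-edge. A violation of $(*)$, traced from the rule that introduces the variable, gives a walk ending in an s-edge. Strong connectivity then yields a forbidden closed walk. So $(*)$ holds.

*Properness.* In all these classes, every component is anchored or satisfies $(*)$. In Example 1, the component of $\sigma_2$ has an edge that passes $Y$ to the loose variable $X$, so it is not anchored. The variable $X_2$ of Example 2 violates $(*)$ for $n\ge2$. Yet the set is BR. □

Some authors define dependency with the additional requirement $a\notin I$, which slightly enlarges aGRD. The witness in Lemma 3 meets that requirement. Theorems 1 and 4 therefore also hold when the finer relation is used throughout.

We finally turn to GLR. It admits every set whose loop patterns each belong to one of five types. A loop pattern has Type V if, for some $i<n$, the $i$-th body has an atom that contains a null and differs from $\alpha_{i+1},\dots,\alpha_n$. The next result shows that no first-order rewritable class can contain GLR. It holds with or without the omitted clause of comparability.

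**Proposition 2.** *GLR is not first-order rewritable, and BCQ answering under GLR sets is undecidable.*

*Proof.* Take any set of TGDs. Replace each rule $\varphi\to\exists\mathbf Z\,\alpha$, with head variables $\mathbf V$, by the following four rules, using fresh predicates $a,b,c$ for each rule:
$$\begin{gathered}
\varphi\to\exists\mathbf Z\,\exists N\,a(\mathbf V,N),\qquad a(\mathbf V,N)\to b(\mathbf V,N),\\
a(\mathbf V,N)\to c(\mathbf V,N),\qquad b(\mathbf V,N),\,c(\mathbf V,N)\to\alpha.
\end{gathered}$$
This preserves entailment for databases and queries over the original predicates.

Every loop pattern with $n\ge2$ uses a rule of the last form at some index $i<n$. By symmetry, let $\alpha_{i+1}=b(\mathbf t,s)$. If $i+2\le n$, then instance $i+2$ invents $s$. If $i+1=n$, then the first instance is comparable to the last, and its corresponding term is invented by the second instance. In both cases $s$ is a null.

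The body atom $c(\mathbf t,s)$ is not a later head, because the next two heads have predicates $b$ and $a$, and $s$ does not occur after them. So the pattern has Type V. Patterns with $n=1$ satisfy the LR condition vacuously. The new set is therefore GLR.

Applied to transitive closure, the translation gives a GLR set that is not rewritable. Applied to arbitrary sets, it gives undecidability. □

## 7 Concluding Remarks

We have extended the bounded depth theorem from LR to BR, a class of single-head TGDs that can be recognised in polynomial space and contains the syntactic classes of Theorem 4. Where loops do not join nulls, BR captures exactly the rewritability that survives refinement.

Two questions remain open. We do not know whether rewritability of all refinements is decidable when nulls are joined; being anchored is only a sufficient condition. We have also not determined the combined complexity of query answering under BR. It is NEXPTIME-hard, since this holds already for acyclic sets (Lukasiewicz et al. 2015), but our proof gives no elementary upper bound.
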